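# BERRY-ESSEEN BOUNDS AND MATCHING PRIORS FOR BAYES ESTIMATION OF A SCALAR VOLATILITY PARAMETER IN NONERGODIC DIFFUSIONS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly elliptic diffusion, either a scalar Itô diffusion or a divergence form diffusion in any dimension, is observed at $n$ equidistant times in $[0,1]$. Its coefficients are bounded, smooth in a real parameter and only measurable in the state. The diffusion coefficient increases with the parameter at a rate bounded below. The Fisher information $\Gamma$ is in general random. For the exact likelihood and smooth priors we obtain the rate $n^{-1/2}$ in the Bernstein-von Mises theorem. For the studentized posterior mean and maximum likelihood estimator we obtain nonuniform Berry-Esseen bounds of order $n^{-1/2}$ and the exact first Edgeworth term. Posterior quantiles have coverage error $o(n^{-1/2})$ if and only if the prior is proportional to $1/E_\theta\Gamma^{-1/2}$, which in general is not Jeffreys' prior. Examples show that the Gaussian quasi-likelihood estimator need not be $\sqrt n$-consistent, and that monotonicity cannot be replaced by pointwise identifiability.

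2020 *Mathematics Subject Classification.* 62F15, 62M05, 62E20, 60J60, 35K08.

*Key words and phrases.* Bernstein-von Mises theorem, Bayes estimator, Berry-Esseen inequality, Edgeworth expansion, nonergodic model, volatility, measurable coefficients, matching prior.

## 1. Introduction and Preliminaries

The Bernstein-von Mises theorem justifies reading a credible interval as a confidence interval. The accuracy of this reading is well understood for independent observations. Hipp and Michel [11] and Strasser [19] found the speed at which the posterior becomes normal, and Strasser [20] bounded the distance between Bayes and maximum likelihood estimators. Welch and Peers [23] showed that Jeffreys' prior removes the coverage error of order $n^{-1/2}$. Bishwal [5] obtained rates for the drift of the Ornstein-Uhlenbeck process. In [6] he studied a multiplicative volatility parameter, for which the information is deterministic. He asked there for rates in the nonergodic case, for multidimensional processes and for nonuniform bounds.

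A general volatility parameter has random information on a fixed time interval. The first order theory is due to Dohnal [7], Genon-Catalot and Jacod [9] and Gobet [10]; see also Uchida and Yoshida [22] and Fukasawa and Ogihara [8]. Expansions around a mixed normal limit were developed by Yoshida [26, 27] and Podolskij and Yoshida [18]. They use Malliavin calculus. In particular, [18] expands the law of studentized power variations of a scalar diffusion with $C^\infty$ coefficients. For a diffusion coefficient with two values, Lejay and Pigato [15] proved stable central limit theorems. For sequential experiments, Woodroofe [24, 25] obtained coverage expansions involving the derivative of an expected inverse root information. These hold after averaging over the parameter.

We answer the three questions of [6] for a class of Markov models. The expansions hold at each parameter value, and the coefficients need not even be continuous in the state.

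### The model

Let $\Theta$ be a bounded open interval. We observe $X_{t_j}$, $t_j=j/n$, $0\le j\le n$, where $X_0=x_0$ is fixed and $X$ has one of the generators

$$L_\theta=\tfrac12\operatorname{div}(a_\theta\nabla)+b_\theta\cdot\nabla\quad\text{on }\mathbb R^d,\ d\ge1,\tag{D}$$

$$L_\theta=\tfrac12a_\theta\,\partial_x^2+b_\theta\,\partial_x\quad\text{on }\mathbb R.\tag{I}$$

Model (I) is the equation $dX_t=b_\theta(X_t)dt+a_\theta(X_t)^{1/2}dW_t$. Model (D) includes Itô equations with Lipschitz diffusion matrix, after a change of drift. It also includes the regression model $dY=b^1dt+\sigma_\theta(Z)dW^1$, $dZ=b^2dt+dW^2$ with measurable $\sigma_\theta$.

Let $\mathbb B$ be the complex Banach space of pairs $\mathbf a=(a,b)$ of bounded Borel functions, with $a$ symmetric, under the supremum norm. Fix $\Lambda\ge1$. Let $\mathcal C$ be the set of real pairs with $\Lambda^{-1}I\le a\le\Lambda I$ and $|b|\le\Lambda$. We assume the following.

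**(A1)** The map $\theta\mapsto\mathbf a_\theta=(a_\theta,b_\theta)\in\mathcal C$ is $C^4$ into $\mathbb B$ on a neighbourhood of $\bar\Theta$.

**(A2)** One of the following holds for all $x$ and all $\theta,\theta'\in\bar\Theta$.

(a) $\partial_\theta a_\theta(x)\ge\nu\nu^\top$ for a fixed vector $\nu\ne0$.

(b) Each $a_\theta$ is uniformly continuous and $|a_\theta(x)-a_{\theta'}(x)|\ge c|\theta-\theta'|$ for a fixed $c>0$.

**(A3)** The prior density $\lambda$ is bounded and positive on $\Theta$, with a locally Lipschitz derivative.

Put $h=1/n$ and $\varepsilon=n^{-1/2}$. Let $p_\theta$ be the transition density and

$$l_\theta(x,y):=\log p_\theta(h,x,y),\qquad \ell_n(\theta):=\sum_{j=1}^n l_\theta(X_{t_{j-1}},X_{t_j}).$$

Primes on $l$ and $\ell_n$ denote derivatives in $\theta$. Let $\hat\theta_n$ be a measurable maximizer of $\ell_n$ over $\bar\Theta$, let $\tilde\theta_n$ be the posterior mean, and put $J_n:=|\ell_n''(\hat\theta_n)|$. With $A_k:=a_\theta^{-1}\partial_\theta^ka_\theta$, define

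$$\Gamma:=\frac12\int_0^1\operatorname{tr}A_1^2(X_t)\,dt,\qquad \Upsilon:=\int_0^1\operatorname{tr}\Big(2A_1^3-\frac32A_1A_2\Big)(X_t)\,dt,$$

$$\kappa(\theta):=E_\theta\,\Gamma^{-1/2},\qquad\beta(\theta):=E_\theta\,\Upsilon\,\Gamma^{-3/2}.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Our main result, Theorem 3.5, states that under (A1)–(A3)

$$P_\theta\{J_n^{1/2}(\tilde\theta_n-\theta)\le x\}=\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big\{\frac{(\lambda\kappa)'(\theta)}{\lambda(\theta)}-\frac{\beta(\theta)}6(x^2-1)\Big\}+\frac{o(n^{-1/2})}{(1+|x|)^k}$$

for every $k$, uniformly in $x$ and locally uniformly in $\theta$. Theorem 2.4 gives the Bernstein-von Mises rate and Theorem 4.1 the matching prior. Section 5 contains the counterexamples.

The proof differentiates with respect to the coefficients and never with respect to the state. Sweeting [21] showed that mixed normality follows when the law of the information is continuous in the parameter. We make his idea quantitative by moving the coefficients into the complex domain.

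Throughout, $K\subset\Theta$ is a compact interval, $n$ is large, and estimates are uniform in $\theta\in K$. Positive constants $c,C$ may change from line to line. We write $\tilde O(r_n)$ for $O(r_n\log^Cn)$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

### The transition density

We start from known heat kernel estimates.

**Lemma 1.1.** *There are $r_0,\rho_0,C_0>0$, depending only on $d$ and $\Lambda$, with the following property. Let $\mathbf a\in\mathcal C$, $\mathbf e\in\mathbb B$, $\|\mathbf e\|\le r_0$ and $0<t\le1$. The semigroup with coefficients $\mathbf a+\mathbf e$ has a kernel $p=p_{\mathbf a+\mathbf e}$. Put $q=p$ in model (D). In model (I), let $q(t,x,y)$ be $p(t,x,y)$ times the diffusion coefficient at $y$. Then:*

*(a) $|p(t,x,y)|\le C_0t^{-d/2}e^{-|x-y|^2/(C_0t)}$.*

*(b) $|q(t,x,y)-q(t,x',y')|\le C_0t^{-(d+\rho_0)/2}(|x-x'|+|y-y'|)^{\rho_0}$.*

*(c) $p_{\mathbf a}$ is a probability density in $y$, and $p_{\mathbf a}(t,x,y)\ge C_0^{-1}t^{-d/2}e^{-C_0|x-y|^2/t}$.*

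For (D), part (c) is Aronson's theorem [1]. Parts (a) and (b) are Auscher's theorem on small complex perturbations, symmetric or not, of real elliptic matrices [2], [4, Chapter 1]. The case with drift follows from the case without drift in one more variable $s$. Indeed, for large fixed $\tau$, the matrix with rows $(a,0)$ and $(-2ib^\top/\tau,1)$ is such a perturbation, and its operator acts on $e^{i\tau s}f(x)$ as $L-\tau^2/2$.

For (I), parts (a) and (b) are in [3, Section 2]; see also [16]. Part (c) follows from the bi-Lipschitz substitution $x\mapsto\int_0^xdy/a(y)$, which turns (I) into (D).

The semigroup is holomorphic in $\mathbf e$ as an operator on $L^2$ [14, Chapters VII and IX]. By (a), (b) and Vitali's theorem, $p_{\mathbf a+\mathbf e}(t,x,y)$ is therefore holomorphic in $\mathbf e$. Thus $\int p_{\mathbf a+\mathbf e}\,dy=1$ by analytic continuation, and by Cauchy's formula the derivatives in $\mathbf e$ at $0$ satisfy bounds of the forms (a) and (b).

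If the drift vanishes, scaling extends all these bounds to every $t>0$. In that case $p_{\mathbf a}(st,\cdot,\cdot)=p_{s\mathbf a}(t,\cdot,\cdot)$, so $t\partial_t$ is itself a derivative in the coefficients.

The exponents in (a) and (c) differ, so these estimates do not directly give moments of the score. The next two results close this gap.

**Lemma 1.2.** *Let $p=p_{\mathbf a}$ with $\mathbf a\in\mathcal C$. If $N\ge1$ is an integer, $(N+1)s\le1$ and $|x-y|\le N\sqrt s$, then*

$$p((N+1)s,x,y)\le C\,p(Ns,x,y).$$

*Proof.* Write the left side as an integral over paths $x=y_0,y_1,\dots,y_{N+1}=y$ with time step $s$. Consider the paths with $\sum|y_i-y_{i-1}|^2>ANs$. Using half of the exponent in Lemma 1.1(a) on this constraint, we bound their contribution by

$$e^{-AN/(2C_0)}\,C^{N+1}\,((N+1)s)^{-d/2}.$$

The whole integral is at least $C_0^{-1}((N+1)s)^{-d/2}e^{-C_0N}$. So for a large constant $A$ these paths contribute at most half of it.

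Every other path has $|y_{i+1}-y_{i-1}|^2\le8As$ for at least $N/2$ indices $i\in\{1,\dots,N\}$. For such a pair of points, Lemma 1.1 gives $p(2s,y_{i-1},y_{i+1})\le Cp(s,y_{i-1},y_{i+1})$. Summing over $i$ and integrating out $y_i$ first, we get

$$\tfrac12\,p((N+1)s,x,y)\le\frac2N\sum_{i=1}^NC\,p(Ns,x,y).\qquad\square$$

**Theorem 1.3.** *There are $t_0,C>0$ such that for $\mathbf a\in\mathcal C$, $\|\mathbf e\|\le r_0$ and $t\le t_0$,*

$$\Big|\frac{p_{\mathbf a+\mathbf e}(t,x,y)}{p_{\mathbf a}(t,x,y)}-1\Big|\le\exp\Big\{C\|\mathbf e\|\Big(1+\frac{|x-y|^2}t\Big)\Big\}-1.\tag{1.1}$$

*Consequently, under (A1), with $N(x,y):=1+|x-y|^2/h$,*

$$|l_\theta^{(k)}(x,y)|\le CN(x,y)^k,\qquad1\le k\le4.\tag{1.2}$$

*Proof.* Let $k_0=\lceil C_0^2\rceil$, $t_0=1/k_0$, $N=\lceil1+|x-y|^2/t\rceil$ and $s=t/N$. The Schwarz lemma and Lemma 1.1 give the kernel inequality

$$|p_{\mathbf a+\mathbf e}(s)-p_{\mathbf a}(s)|\le C\|\mathbf e\|\,p_{\mathbf a}(k_0s).$$

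Expand the $N$-fold composition of $p_{\mathbf a+\mathbf e}(s)$ around $p_{\mathbf a}(s)$. By the Chapman-Kolmogorov equation,

$$|p_{\mathbf a+\mathbf e}-p_{\mathbf a}|(t,x,y)\le\sum_{k=1}^N\binom Nk(C\|\mathbf e\|)^kp_{\mathbf a}\big((N+k(k_0-1))s,x,y\big).$$

Since $|x-y|\le N\sqrt s$, repeated use of Lemma 1.2 bounds the last kernel by $C^kp_{\mathbf a}(t,x,y)$. This proves (1.1).

Thus $\log(p_{\mathbf a+\mathbf e}/p_{\mathbf a})$ is holomorphic and bounded by $1$ for $\|\mathbf e\|\le c/N$. Cauchy's estimates and the chain rule give (1.2). □

We often *rescale at $x$*, that is, we use $(y-x)/\sqrt h$ as the space variable and $h$ as the unit of time. The coefficients become $a(x+\sqrt h\,\cdot)$ and $\sqrt h\,b(x+\sqrt h\,\cdot)$, which are again in $\mathcal C$.

Put $m:=(-l_\theta'',l_\theta''')$ and

$$S:=\varepsilon\ell_n'(\theta),\qquad\mathbf V=(V,U):=h\sum_{j=1}^nm(X_{t_{j-1}},X_{t_j}).$$

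**Lemma 1.4.** *(a) If the $L^2$ resolvents of a sequence in $\mathcal C$ converge strongly to the resolvent of an element of $\mathcal C$, then the kernels $q(t,\cdot,\cdot)$ converge locally uniformly. This applies when $a^k$ tends to a constant matrix in $L^1_{\rm loc}$ and $b^k\to0$ uniformly.*

*(b) Under (A1), $\mathbf V\to(\Gamma,\Upsilon)$ in $P_\theta$-probability for each $\theta$.*

*Proof.* (a) The first assertion follows from the Trotter-Kato theorem and Lemma 1.1(b). In the stated case, $(L^k-L)f\to0$ for $f\in H^2$, in $H^{-1}$ for model (D) and in $L^2$ for model (I). The resolvents at a large real point are uniformly bounded from these spaces to $L^2$. Hence they converge strongly.

(b) By separability, almost every $x$ is a Lebesgue point of all the functions $\partial_\theta^ka_\theta$. Rescale at such an $x$. By (a), $\log q_\theta(1,0,y)$ converges for each $\theta$ to its value for the constant matrix $a_\theta(x)$. Its fourth derivative in $\theta$ is bounded, so the first three derivatives converge too. In model (I), the remaining term $-\log a_\theta(x+\sqrt hy)$ and its derivatives converge locally in measure.

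By (1.2) and dominated convergence, the uniformly bounded functions $m_h(x):=\int m(x,y)p_\theta(h,x,y)dy$ converge almost everywhere. Their limit is the value for the family $N(0,a_\theta(x))$, namely

$$m_0:=\big(\tfrac12\operatorname{tr}A_1^2,\ \operatorname{tr}(2A_1^3-\tfrac32A_1A_2)\big).$$

The martingale $\mathbf V-h\sum m_h(X_{t_{j-1}})$ is $O(\varepsilon)$ in $L^2$. For bounded $f$ and $h\le\delta$, Lemma 1.1(a) gives

$$E\,h\sum_j|f(X_{t_{j-1}})|+E\int_0^1|f(X_t)|dt\le3\delta\|f\|_\infty+C_\delta\int|f(x)|e^{-|x-x_0|^2/C_0}dx.$$

So we may replace $m_h$ by $m_0$, and $m_0$ by a bounded continuous approximation. For the latter, the Riemann sums converge. □

## 2. Rate of Convergence in the Bernstein-von Mises Theorem

Conditions (A1)–(A3) are in force in Sections 2–4. We first show that the data separate parameter values near every point of the state space. For a function of two points, write

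$$\square f(y_1,y_2,y_3,y_4):=f(y_1,y_3)-f(y_1,y_4)-f(y_2,y_3)+f(y_2,y_4).$$

This operation annihilates functions of a single point, so $\square l_\theta=\square\log q_\theta$. After rescaling, $\square l_\theta'$ is therefore Hölder continuous on bounded sets, uniformly in $x$, $h$ and $\theta$. Let $B_R$ be the closed ball of radius $R$ about $0$.

**Proposition 2.1.** *There are $R,c>0$ such that, after rescaling at any $x$, for all small $h$ and all $\theta,\theta'\in\bar\Theta$,*

$$\max_{B_R^4}|\square(l_{\theta'}-l_\theta)|\ge c|\theta'-\theta|.\tag{2.1}$$

*In particular, $\max_{B_R^4}|\square l'_\theta|\ge c$.*

*Proof under (A2)(b).* Suppose that (2.1) with $R=1$ fails along sequences $x_k$, $h_k\to0$ and $c_k\to0$. Along a subsequence, $\theta\mapsto a_\theta(x_k)$ converges in $C^3(\bar\Theta)$ to a family $\bar a_\theta$ with $|\bar a_\theta-\bar a_{\theta'}|\ge c|\theta-\theta'|$. By Lemma 1.4(a),

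$$\square l_\theta(0,y,0,y)\to y^\top\bar a_\theta^{-1}y.$$

By (1.2), this convergence holds in $C^1(\bar\Theta)$. Finitely many $y\in B_1$ determine a quadratic form, so we have a contradiction.

*Proof under (A2)(a).* The rescaled drift and its derivative in $\theta$ are $O(\sqrt h)$. Removing the drift changes $l'_\theta$ by at most $C_R\sqrt h$ on $B_R^2$. So it suffices to treat $b=0$ at time $1$, with constants depending only on the bounds in (A1) and (A2).

Let $\delta=\theta'-\theta>0$. Write $p,q,P$ for the kernels and the semigroup at $\theta$, and $\tilde p,\tilde q,\tilde P$ for those at $\theta'$. Time is $1$ unless indicated. Then

$$|\tilde p-p|(y,y')\le C\delta e^{-|y-y'|^2/C_0}.\tag{2.2}$$

The function $\zeta:=\delta^{-1}\log(\tilde q/q)$ is symmetric, and $g(y):=\zeta(y,y)/2$ is bounded by $C$. If $\max_{B_R^4}|\square\zeta|\le\eta\le1$, then evaluation at $(y,y',y,y')$ gives

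$$|\zeta(y,y')-g(y)-g(y')|\le\eta\quad\text{on }B_R^2.\tag{2.3}$$

We show that (2.3) is impossible for large $R$ and small $\eta$. The constants below do not depend on $R$ or $\eta$.

*Model (I).* By (2.3), $\tilde p(0,y)\le(1+C\delta)p(0,y)$ on $B_R$. Let $f(y)=e^{\mu y}$, so that $Pf(0)\ge1$. With (2.2) we get

$$\tilde Pf(0)\le\Big(1+C\delta+C\delta\int_{|y|>R}e^{\mu y-y^2/C_0}dy\Big)Pf(0).$$

On the other hand, $Pf(0)=Ef(W_\tau)$, where the bounded stopping time $\tau$ solves $\int_0^\tau ds/a_\theta(W_s)=1$. Since $1/a_{\theta'}\le(1-c\delta)/a_\theta$, the corresponding time for $\theta'$ is at least $\tau+c\delta$. As $f(W)$ is a submartingale,

$$\tilde Pf(0)\ge e^{c\delta\mu^2/2}Pf(0).$$

Choosing first $\mu$ and then $R$ large gives a contradiction.

*Model (D).* Put $\Delta(y):=\delta^{-1}\int|\tilde p-p|(y,y')dy'$, which is bounded by (2.2). We claim that

$$\int\Delta(y)e^{-c|y-x|^2}dy\ge c\quad\text{for every }x.\tag{2.4}$$

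Let $f$ be the indicator of the unit ball about $x$, and let $u=(1-L_\theta)^{-1}f$. By Lemma 1.1, $\langle u,f\rangle\ge c$, while $\langle u,f(\cdot-\rho\nu)\rangle\le c/2$ for a large fixed $\rho$. Hence $\|\nu\cdot\nabla u\|_2$ is bounded below, and

$$\partial_\theta\langle f,u\rangle=-\tfrac12\int\nabla u^\top(\partial_\theta a_\theta)\nabla u\le-c.$$

Thus $F(t):=\delta^{-1}\langle f,(P_t-\tilde P_t)f\rangle$ satisfies $\int_0^\infty e^{-t}F(t)dt\ge c$. By the remarks after Lemma 1.1, $|F|\le C$ and $|F'(t)|\le C/t$. So there are a fixed integer $M$ and an integer $k\le M^2$ with $F(k/M)\ge c$. Now use

$$P_{k/M}-\tilde P_{k/M}=\sum_{j<k}P_{j/M}(P_{1/M}-\tilde P_{1/M})\tilde P_{(k-1-j)/M},$$

together with symmetry and the bound $P_{j/M}f(y)\le Ce^{-c|y-x|^2}$. This gives (2.4) for the kernels at time $1/M$. The assumptions are invariant under dilations, so (2.4) follows.

Let $\varphi(y)=e^{-|y|/r}$ with $r\ge1$, and take $R=r^2$. Integrating (2.4) against $\varphi(x)^2$ gives

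$$\int\Delta\varphi^2\ge c\int\varphi^2.\tag{2.5}$$

Put $G:=(e^{\delta g}-1)/\delta$, which is bounded, and $\eta':=\eta+1/r$. For $y\in B_{R/2}$, (2.2) and (2.3) give

$$\int\big|\tilde p(y,y')-e^{\delta g(y)}p(y,y')e^{\delta g(y')}\big|dy'\le C\delta\eta'.$$

Since $p$ and $\tilde p$ have unit mass, it follows that on $B_{R/2}$

$$|e^{-\delta g}G+PG|\le C\eta',\qquad\Delta\le C(|G|+P|G|+\eta').\tag{2.6}$$

Multiply $e^{-\delta g}G+PG$ by $G\varphi^2$ and integrate. We have

$$|\varphi PG-P(\varphi G)|\le C\varphi/r,\qquad\langle\varphi G,P(\varphi G)\rangle=\|P_{1/2}(\varphi G)\|_2^2\ge0.$$

The complement of $B_{R/2}$ carries a fraction $O(1/r)$ of $\int\varphi^2$. Hence $\int G^2\varphi^2\le C\eta'\int\varphi^2$. Since $P\varphi^2\le C\varphi^2$, the second part of (2.6) yields $\int\Delta\varphi^2\le C\sqrt{\eta'}\int\varphi^2$. For small $\eta'$ this contradicts (2.5). □

**Lemma 2.2.** *For $\theta,\theta'\in\bar\Theta$ and $2\le j\le n$,*

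$$E_\theta e^{(\ell_n(\theta')-\ell_n(\theta))/2}\le e^{-cn(\theta'-\theta)^2},\qquad E_\theta\big[-l_\theta''(X_{t_{j-1}},X_{t_j})\mid X_{t_{j-2}}\big]\ge c.$$

*Proof.* Rescale at any point. By Hölder continuity, the lower bound (2.1), with $c/2$ in place of $c$, holds on a product of four balls of fixed radius. Integrating over this product gives

$$\iint_{B_{R+1}^2}(l_{\theta'}-l_\theta)^2\ge c(\theta'-\theta)^2.$$

On $B_{R+1}^2$ the densities $p=p_\theta$ and $\tilde p=p_{\theta'}$ are bounded above and below. So the Hellinger affinity of two consecutive steps is at most

$$1-\frac12\iint\sqrt{p\tilde p}\,(0,y)\,\big(\sqrt{\tilde p}-\sqrt p\,\big)^2(y,y')\,dy\,dy'\le1-c(\theta'-\theta)^2.$$

Iteration proves the first claim. Likewise $\iint_{B_{R+1}^2}(l'_\theta)^2\ge c$. The second claim follows, since $\int-l''_\theta\,p\,dy'=\int(l'_\theta)^2p\,dy'$. □

Write $N_j:=N(X_{t_{j-1}},X_{t_j})$.

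**Lemma 2.3.** *There are $\delta_0>0$ and events $\mathcal M_n=\mathcal M_{n,\theta}$, with $P_\theta(\mathcal M_n^c)$ negligible, on which*

$$\max_jN_j\le\log^2n,\qquad h\sum_jN_j^4\le C,\qquad|S|\le\log n,$$

$$-\ell_n''(\vartheta)\ge cn\ \text{ for }|\vartheta-\theta|\le\delta_0,\qquad\ell_n(\vartheta)\le\ell_n(\theta)-cn\ \text{ for }\vartheta\in\bar\Theta,\ |\vartheta-\theta|\ge\delta_0.$$

*Proof.* The $N_j$ have a uniformly bounded conditional exponential moment. This gives the first bound and, with Burkholder's inequality, the second. The increments of $\ell_n'(\theta)$ are martingale differences bounded by $CN_j$. Hence $Ee^{sS}\le e^{Cs^2}$ for $|s|\le c\sqrt n$, which gives the third bound.

By Lemma 2.2, $V$ is at least $c$ plus two martingale terms that are $O(\varepsilon)$ in every $L^k$. The second bound and (1.2) give $|\ell_n^{(k)}|\le Cn$ on $\bar\Theta$ for $1\le k\le4$. The fourth bound follows for small $\delta_0$.

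By Lemma 2.2 and Markov's inequality, the last bound holds on any fixed finite grid, outside an event of exponentially small probability. The constant $c$ in that bound does not depend on the grid. Since $|\ell_n'|\le Cn$, a sufficiently fine grid suffices. □

For $\mathbf v=(v,w)$ with $v>0$, put

$$\gamma(\mathbf v):=wv^{-3/2},\qquad\mu(\mathbf v):=v^{-1/2}\lambda'(\theta)/\lambda(\theta).$$

Let $\lambda_n$ be the posterior density of $J_n^{1/2}(\vartheta-\hat\theta_n)$. For fixed $\alpha\in(0,1)$, let $\theta_{n,\alpha}$ be the posterior $\alpha$-quantile of the parameter, and let $z_\alpha=\Phi^{-1}(\alpha)$.

The next theorem gives the rate in the Bernstein-von Mises theorem.

**Theorem 2.4.** *Under (A1)–(A3), for every $k\ge0$, on the event $\mathcal M_n$,*

$$\int(1+|s|^k)|\lambda_n(s)-\phi(s)|ds\le Cn^{-1/2},\qquad|\tilde\theta_n-\hat\theta_n|\le Cn^{-1}.$$

*Moreover, on $\mathcal M_n$,*

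$$\begin{aligned}J_n^{1/2}(\hat\theta_n-\theta)&=S/\sqrt V+\tilde O(h),\\ J_n^{1/2}(\tilde\theta_n-\theta)&=S/\sqrt V+\varepsilon\big(\tfrac12\gamma+\mu\big)(\mathbf V)+\tilde O(h),\\ J_n^{1/2}(\theta_{n,\alpha}-\theta)-z_\alpha&=S/\sqrt V+\varepsilon\big(\tfrac16(z_\alpha^2+2)\gamma+\mu\big)(\mathbf V)+\tilde O(h).\end{aligned}\tag{2.7}$$

*Proof.* We use Laplace's method, as in Johnson [13]. By Lemma 2.3, $\hat\theta_n$ is unique and $t:=\sqrt n(\hat\theta_n-\theta)=O(\log n)$. Taylor's formula gives

$$S=Vt-\tfrac12\varepsilon Ut^2+\tilde O(h),\qquad hJ_n=V-\varepsilon Ut+\tilde O(h).$$

These imply the first line of (2.7).

Let $s=J_n^{1/2}(\vartheta-\hat\theta_n)$ and consider $e^{\ell_n(\vartheta)-\ell_n(\hat\theta_n)}\lambda(\vartheta)/\lambda(\hat\theta_n)$. It is at most $Ce^{-cs^2}$ for $|\vartheta-\theta|\le\delta_0$, and at most $Ce^{-cn}$ elsewhere on $\Theta$. For $|s|\le\log n$ it equals

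$$e^{-s^2/2}\big\{1+\varepsilon(\hat\gamma s^3/6+\hat\mu s)+O(h(1+s^6))\big\},$$

where $\hat\gamma=\sqrt nJ_n^{-3/2}\ell_n'''(\hat\theta_n)$ and $\hat\mu=\sqrt nJ_n^{-1/2}(\lambda'/\lambda)(\hat\theta_n)$. These two quantities are bounded, and differ from $\gamma(\mathbf V)$ and $\mu(\mathbf V)$ by $\tilde O(\varepsilon)$.

The term of order $\varepsilon$ is odd in $s$. After normalization we therefore have

$$\int(1+|s|^k)\big|\lambda_n(s)-\phi(s)\{1+\varepsilon(\hat\gamma s^3/6+\hat\mu s)\}\big|ds\le Ch.$$

So $\lambda_n$ has mean $\varepsilon(\hat\gamma/2+\hat\mu)+O(h)$ and distribution function

$$\Phi(s)-\varepsilon\phi(s)\{\hat\gamma(s^2+2)/6+\hat\mu\}+O(h).$$

The remaining assertions follow. □

## 3. Rate of Convergence of the Bayes Estimator

By (2.7), we need the joint law of $S$ and $\mathbf V$. Following Nagaev [17], we express its Fourier transform through powers of an operator. Operator norms in this section are taken on bounded Borel functions.

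For complex $z$ near $0$, let $p_{(z)}$ be the kernel with coefficients $\sum_{k=0}^3z^k\partial_\theta^k\mathbf a_\theta/k!$. Put

$$\mathcal R_z:=\prod_{j=1}^n\frac{p_{(z)}}{p_\theta}(h,X_{t_{j-1}},X_{t_j}),\qquad F_\omega(z):=E_\theta\big[\mathcal R_ze^{i\omega\cdot\mathbf V}\big],\quad\omega\in\mathbb R^2.$$

The likelihood ratio varies on the scale $|z|\approx n^{-1/2}$. The next lemma shows that $F_\omega$ varies on a scale that does not depend on $n$.

**Lemma 3.1.** *There is $r_1>0$ such that, for $|z|\le r_1$, the function $F_\omega$ is holomorphic and*

$$E_\theta|\mathcal R_z|^2\le e^{Cn|z|^2},\qquad|F_\omega(z)|\le e^{C|z|(1+|\omega|)}.$$

*Proof.* Since $p_{(z)}$ has unit mass, (1.1) and Lemma 1.1(a) give

$$\int|p_{(z)}/p_\theta|^2p_\theta\,dy=1+\int|p_{(z)}/p_\theta-1|^2p_\theta\,dy\le1+C|z|^2$$

for small $z$. This proves the first bound.

We have $F_\omega(z)=\mathcal T_z^n1(x_0)$, where $\mathcal T_z$ has kernel $p_{(z)}(h,x,y)e^{ih\omega\cdot m(x,y)}$ and is holomorphic in $z$. Write $\mathcal T_z=\mathcal P_z+\mathcal Q_z$, where $\mathcal P_z$ has kernel $p_{(z)}(h,x,y)$. By (1.2), $\|\mathcal Q_z\|\le C\min(1,h|\omega|)$. By the semigroup property and Lemma 1.1(a), $\|\mathcal P_z^j\|\le C$ for all $j\le n$.

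Expand $\mathcal T_z^j$ and group consecutive factors $\mathcal P_z$. This gives

$$\|\mathcal T_z^j\|\le C(1+C\|\mathcal Q_z\|)^j\le C\qquad\text{for }j\le\lceil n/(1+|\omega|)\rceil.$$

Since $\|\mathcal T_0^j\|\le1$, the Schwarz lemma improves this to $\|\mathcal T_z^j\|\le1+C|z|$. Finally, $\mathcal T_z^n$ is a product of at most $2+|\omega|$ such powers. □

On $\mathcal M_n$, the vector $\mathbf V$ lies in a fixed compact subset of $(0,\infty)\times\mathbb R$. Choose $\chi\in C_c^\infty((0,\infty)\times\mathbb R)$, $0\le\chi\le1$, equal to $1$ near that set. For smooth $g$ supported in $\operatorname{supp}\chi$, write $g(\mathbf v)=\int\hat g(\omega)e^{i\omega\cdot\mathbf v}d\omega$ and

$$\mathcal D[g]:=E_\theta[\ell_n'(\theta)g(\mathbf V)]=\int\hat g(\omega)F_\omega'(0)\,d\omega.$$

Cauchy's estimates on the disc of radius $r_1/(1+|\omega|)$ give $|F_\omega^{(j)}(0)|\le C(1+|\omega|)^j$ for $j=1,2$. Hence

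$$|\mathcal D[g]|\le C\|g\|_{C^4},\qquad\big|E_\theta[(\ell_n''+\ell_n'^2)(\theta)\,g(\mathbf V)]\big|\le C\|g\|_{C^5}.\tag{3.1}$$

They also give, for $|z|(1+|\omega|)\le r_1/2$,

$$|F_\omega(z)-F_\omega(0)-zF_\omega'(0)|\le C|z|^2(1+|\omega|)^2.\tag{3.2}$$

The next lemma takes the place of Cramér's condition.

**Lemma 3.2.** *For every $t_1\ge1$ there is $c>0$ such that, for large $n$,*

$$|E_\theta e^{iuS+i\omega\cdot\mathbf V}|\le e^{-cu^2}\qquad\text{if }|u|\le t_1\sqrt n,\ |\omega|\le n^{1/4}|u|.$$

*Proof.* Put $t=u\varepsilon$ and $\xi=tl'_\theta+h\omega\cdot m$. The expectation is $\mathcal T^n1(x_0)$, where $\mathcal T$ has kernel $p_\theta e^{i\xi}$ and norm at most $1$. It suffices to prove that $\|\mathcal T^3\|\le1-ct^2$.

Rescale at any point. The continuous function $|\square l'_\theta|$ vanishes at the origin, and by Proposition 2.1 it reaches $c$ on $B_R^4$. So it takes the value $c_1:=\min(c,1/t_1)$ there. Also $h|\omega|\le n^{-1/4}|t|$. By Hölder continuity and (1.2),

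$$c_1|t|/2\le|\square\xi|\le2c_1|t|\le2\tag{3.3}$$

on a product of four balls of fixed radius in $B_{R+1}$.

For $x'\in B_1$, the kernel of $\mathcal T^3$ is

$$\mathcal T^3(0,x')=\iint Me^{i\Xi}\,dy\,dy',$$

where $M=p(0,y)p(y,y')p(y',x')$ and $\Xi=\xi(0,y)+\xi(y,y')+\xi(y',x')$. If $\Xi_0$ is an argument of this complex number, then

$$p(3,0,x')-|\mathcal T^3(0,x')|=\iint M\,\{1-\cos(\Xi-\Xi_0)\}\,dy\,dy'.\tag{3.4}$$

Now $M\ge c$ on $B_{R+1}^2$, and $\square(\Xi-\Xi_0)=\square\xi$. For real $s_i$,

$$1-\cos(s_1-s_2-s_3+s_4)\le4\sum_i(1-\cos s_i).$$

Integrating this inequality over the four balls and using (3.3), we see that (3.4) is at least $ct^2$. Integration over $x'\in B_1$ finishes the proof. □

**Lemma 3.3.** *The function $\kappa$ has a locally Lipschitz derivative on $\Theta$. With $f=\chi v^{-1/2}$, uniformly on $K$,*

$$E_\theta f(\mathbf V)\to\kappa,\qquad E_\theta(\chi\gamma)(\mathbf V)\to\beta,\qquad\mathcal D[f]\to\kappa'-\beta/2.$$

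*Proof.* Call the three left sides $\kappa_n$, $\beta_n$ and $D_n$. By Lemmas 1.4 and 2.3, $\kappa_n\to\kappa$ and $\beta_n\to\beta$ pointwise.

The vector $\partial_\theta\mathbf V=(-U,h\ell_n^{(4)})$ has bounded moments. On $\mathcal M_n$ we have $\partial_\theta f(\mathbf V)=(\chi\gamma)(\mathbf V)/2$. Differentiation under the integral is justified by Lemma 1.1(a) and (1.2). Up to negligible terms it gives

$$\kappa_n'=D_n+\tfrac12\beta_n,\qquad D_n'=E_\theta[(\ell_n''+\ell_n'^2)f(\mathbf V)]+\tfrac12\mathcal D[\chi\gamma],\qquad\beta_n'=\mathcal D[\chi\gamma]+O(1).$$

By (3.1), the three sequences are uniformly bounded and uniformly Lipschitz on $K$. By the first identity, every uniform limit point $D$ of $D_n$ satisfies $\kappa'=D+\beta/2$. The Arzelà-Ascoli theorem completes the proof. □

**Proposition 3.4.** *Let $\psi$ be a fixed linear combination of $\gamma$ and $\mu$. Suppose that $T_n=S/\sqrt V+\varepsilon\psi(\mathbf V)+\tilde O(h)$ on $\mathcal M_n$. Then for every $k\ge0$, uniformly in $|x|\le\log^2n$,*

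$$P_\theta(T_n\le x)=\Phi(x)-\varepsilon\phi(x)\Big\{\kappa'-\frac\beta6(x^2+2)+E_\theta\psi(\Gamma,\Upsilon)\Big\}+\frac{o(\varepsilon)}{(1+|x|)^k}.$$

*Proof.* Put $\bar x(\mathbf v)=x-\varepsilon\psi(\mathbf v)$ and, where $V>0$, put $Y=S-\sqrt V\,\bar x(\mathbf V)$. For a bounded Borel function $f$ on $\mathbb R$ define

$$g_0(\mathbf v)=\chi\int f\big(\sqrt v(y-\bar x)\big)\Big\{1-\frac{\varepsilon\gamma}6(y^3-3y)\Big\}\phi(y)dy,$$

$$g_1(\mathbf v)=\frac\chi{\sqrt v}\int f\big(\sqrt v(y-\bar x)\big)\,y\phi(y)dy,$$

$$\mathcal E[f]:=Eg_0(\mathbf V)+\varepsilon\mathcal D[g_1]=E[g_0(\mathbf V)+Sg_1(\mathbf V)].$$

Thus $\mathcal E$ is a signed measure with total mass $E\chi(\mathbf V)$ and first absolute moment $\tilde O(1)$. Fix $t_1\ge1$ and put $A=t_1\sqrt n$. The constants in Step 1 may depend on $t_1$.

*Step 1: Fourier transforms.* We show that

$$\big|E[\chi(\mathbf V)e^{iuY}]-\mathcal E[e^{iu\,\cdot}]\big|=\tilde O(\min(h,|u|)),\qquad|u|\le A.\tag{3.5}$$

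The bound $\tilde O(|u|)$ follows from the equality of the total masses and the bounds on the first moments.

Let $f_u=\chi e^{-iu\sqrt v\bar x}$. Then $\|f_u\|_{C^j}\le C_j((1+|u|)\log^2n)^j$. For $f=e^{iu\,\cdot}$ we have

$$g_0=f_ue^{-u^2v/2}\{1-\varepsilon(iu)^3w/6\},\qquad g_1=iuf_ue^{-u^2v/2}.$$

First let $M\log n\le u^2\le A^2$, where $M$ is a constant. The integral of $|\hat f_u|$ over $|\omega|>n^{1/4}|u|$ is negligible, and $\int|\hat f_u|\le Cu^2\log^4n$. By Lemma 3.2,

$$E[\chi(\mathbf V)e^{iuY}]=\int\hat f_u(\omega)\,Ee^{iuS+i\omega\cdot\mathbf V}d\omega=O(h)$$

if $M$ is large. For large $M$ we also have $\mathcal E[e^{iu\,\cdot}]=O(h)$, because $v$ is bounded below on $\operatorname{supp}\chi$. Fix such an $M$.

Now let $u^2\le M\log n$ and $z=iu\varepsilon$. By Theorem 1.3, for $|z|\le c/N$,

$$\log(p_{(z)}/p_\theta)=zl'_\theta+z^2l''_\theta/2+z^3l'''_\theta/6+O(|z|^4N^4).$$

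Hence, on $\mathcal M_n$,

$$\mathcal R_z=\exp\{iuS+u^2V/2+\varepsilon(iu)^3U/6+\tilde O(h)\},$$

and so $\mathcal R_zg_0(\mathbf V)=\chi(\mathbf V)e^{iuY}+\tilde O(h)$. By Lemma 3.1, $E|\mathcal R_z|^2\le n^{CM}$. The contribution of $\mathcal M_n^c$ is therefore negligible, and

$$E[\chi(\mathbf V)e^{iuY}]=\int\hat g_0(\omega)F_\omega(z)d\omega+\tilde O(h).$$

All $C^j$ norms of $g_0$ are $\tilde O(1)$. Since $|F_\omega(z)|\le n^{CM}$, the region $|\omega|>n^{1/4}$ is negligible. On the rest we apply (3.2). The integral equals

$$Eg_0(\mathbf V)+z\mathcal D[g_0]+\tilde O(h).$$

By (3.1), $z\mathcal D[g_0]=\varepsilon\mathcal D[g_1]+\tilde O(h)$. This proves (3.5).

*Step 2: Smoothing.* Let $\varrho$ be an even Schwartz probability density whose characteristic function $\varrho^*$ vanishes outside $[-1,1]$. Put

$$\Psi_1(y)=\int_y^\infty\varrho,\qquad\Psi_2=C\,\varrho*(1+|\cdot|)^{-k-6}.$$

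The function $\Psi_2$ is comparable to $(1+|y|)^{-k-6}$, and its Fourier transform is bounded and supported in $[-1,1]$. For a suitable $C$,

$$|1_{\{y\le\tau\}}-\Psi_1(y)|\le\Psi_2(y)\qquad\text{for all }y\text{ and all }|\tau|\le1.$$

On $\mathcal M_n$, the inequality $T_n\le x$ is equivalent to $AY\le\tau$ for a random $\tau$ with $|\tau|\le1$. Up to a negligible term, therefore,

$$\big|P(T_n\le x)-E[\chi(\mathbf V)\Psi_1(AY)]\big|\le E[\chi(\mathbf V)\Psi_2(AY)].$$

We have

$$\Psi_1(Ay)=\frac12-\frac1{2\pi}\int_{-A}^A\varrho^*(u/A)\frac{\sin uy}u\,du.$$

This formula, Fourier inversion for $\Psi_2$, and (3.5) give

$$E[\chi(\mathbf V)\Psi_i(AY)]=\mathcal E[\Psi_i(A\,\cdot)]+\tilde O(h),\qquad i=1,2.$$

Suppose now that $|f|\le\Psi_2(A\,\cdot)$. In $g_0$ and $g_1$ substitute $y=\bar x+\tau/(A\sqrt v)$, so that the argument of $f$ no longer depends on $\mathbf v$. Each derivative in $\mathbf v$ then costs a factor of at most $C(1+|\tau|)$. Any Schwartz function of $y$ is at most $C(1+|\tau|)^k(1+|x|)^{-k}$. Hence

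$$\|g_0\|_\infty+\|g_1\|_{C^4}\le CA^{-1}(1+|x|)^{-k},$$

with $C$ independent of $t_1$. By (3.1), the same bound holds for $|\mathcal E[f]|$. Apply this to $\Psi_2(A\,\cdot)$ and to $\Psi_1(A\,\cdot)-1_{(-\infty,0]}$. We obtain

$$\big|P(T_n\le x)-\mathcal E[1_{(-\infty,0]}]\big|\le\frac{C\varepsilon}{t_1(1+|x|)^k}+\tilde O(h).\tag{3.6}$$

*Step 3: The main term.* For $f=1_{(-\infty,0]}$,

$$g_0=\chi\{\Phi(\bar x)+\varepsilon\gamma(\bar x^2-1)\phi(\bar x)/6\},\qquad g_1=-\chi v^{-1/2}\phi(\bar x).$$

By Taylor's formula and (3.1),

$$\mathcal E[f]=\Phi(x)-\varepsilon\phi(x)\Big\{\mathcal D[\chi v^{-1/2}]+E(\chi\psi)(\mathbf V)-\frac{x^2-1}6E(\chi\gamma)(\mathbf V)\Big\}+\tilde O(h).$$

In our range of $x$ we have $(1+|x|)^k\tilde O(h)=o(\varepsilon)$. Insert the limits from Lemma 3.3, and let first $n$ and then $t_1$ tend to infinity in (3.6). □

We can now prove the main result.

**Theorem 3.5.** *Assume (A1)–(A3) in model (D) or (I). For every compact $K\subset\Theta$ and every $k\ge0$, uniformly in $\theta\in K$ and $x\in\mathbb R$,*

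$$P_\theta\{J_n^{1/2}(\tilde\theta_n-\theta)\le x\}=\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big\{\frac{(\lambda\kappa)'(\theta)}{\lambda(\theta)}-\frac{\beta(\theta)}6(x^2-1)\Big\}+\frac{o(n^{-1/2})}{(1+|x|)^k},$$

$$P_\theta\{J_n^{1/2}(\hat\theta_n-\theta)\le x\}=\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big\{\kappa'(\theta)-\frac{\beta(\theta)}6(x^2+2)\Big\}+\frac{o(n^{-1/2})}{(1+|x|)^k}.$$

*Proof.* For $|x|\le\log^2n$, combine (2.7) with Proposition 3.4, taking $\psi=\gamma/2+\mu$ and $\psi=0$.

Let $T_n$ be either statistic. It is $O(\log n)$ on $\mathcal M_n$, and by (1.2) it always satisfies $|T_n|\le C(\sum_jN_j^2)^{1/2}$. So for $|x|>\log^2n$,

$$|x|^kP_\theta(|T_n|\ge|x|)\le E_\theta\big[|T_n|^k1_{\mathcal M_n^c}\big],$$

which is negligible. So are the weighted Gaussian tails in this range. □

**Corollary 3.6.** *Under the same conditions, either studentized estimator $T_n$ satisfies, for large $n$ and all $x$,*

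$$\sup_{\theta\in K}|P_\theta(T_n\le x)-\Phi(x)|\le\frac{C_{K,k}}{\sqrt n\,(1+|x|)^k}.$$

*The order $n^{-1/2}$ of the Kolmogorov distance is exact whenever $\beta(\theta)\ne0$.*

For example, if $a_\theta=\theta a$ and $\bar\Theta\subset(0,\infty)$, then $\kappa=\theta\sqrt{2/d}$ and $\beta=4\sqrt{2/d}$. The expansions are then the same as for Brownian motion, however irregular $a$ and $b$ are.

## 4. Rate of Convergence of the Coverage Probability

The next theorem is the nonergodic counterpart of the theorem of Welch and Peers [23].

**Theorem 4.1.** *Assume (A1)–(A3) in model (D) or (I), and let $0<\alpha<1$. Locally uniformly in $\theta\in\Theta$,*

$$P_\theta(\theta\le\theta_{n,\alpha})=\alpha+\frac{\phi(z_\alpha)}{\sqrt n}\,\frac{(\lambda\kappa)'(\theta)}{\lambda(\theta)}+o(n^{-1/2}).$$

*Hence the coverage error is $o(n^{-1/2})$ at every $\theta$ if and only if*

$$\lambda(\theta)\propto\frac1{E_\theta\,\Gamma^{-1/2}}.$$

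*This prior satisfies (A3).*

*Proof.* The event in question is $\{T_n\ge-z_\alpha\}$, where $T_n$ is the third statistic in (2.7). Apply Proposition 3.4 with $\psi=(z_\alpha^2+2)\gamma/6+\mu$, and let $x\uparrow-z_\alpha$. The terms containing $\beta$ cancel. The last assertion follows from Lemma 3.3 and the bounds $c\le\Gamma\le C$ implied by (A1) and (A2). □

When $\Gamma$ is deterministic, this is Jeffreys' prior $(E_\theta\Gamma)^{1/2}$. In general it is not. Take model (I) with $b=0$ and $x_0=0$. Let $a_\theta=e^{2\theta}$ on $[0,\infty)$ and $a_\theta=e^{4\theta}$ on $(-\infty,0)$. Then $\Gamma=8-6O$, where $O$ is the time spent in $[0,\infty)$. Its density is (see [15])

$$\frac{r}{\pi\sqrt{u(1-u)}\,\{1-(1-r^2)u\}},\qquad0<u<1,\quad r=e^{-\theta}.$$

The function $\kappa(\theta)(E_\theta\Gamma)^{1/2}$ is analytic on $\mathbb R$. It exceeds $1$ by Jensen's inequality. It tends to $1$ as $\theta\to\infty$, because $O\to1$ in law. So it is constant on no interval, and Jeffreys' prior leaves a coverage error of exact order $n^{-1/2}$ except at isolated values of $\theta$.

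## 5. Two Counterexamples

The continuity requirement in (A2)(b) cannot be dropped. Fine oscillations of the coefficient can hide the parameter at the scale of the observations.

**Theorem 5.1.** *Let $\rho_n\to0$. Consider model (D) with $d=1$, $b=0$, $x_0=0$ and $\Theta=(-\frac12,\frac12)$. There is a family satisfying (A1) and $|a_\theta(x)-a_{\theta'}(x)|\ge\frac49|\theta-\theta'|$ such that both studentized estimators $T_n$ satisfy*

$$\sup_x|P_0(T_n\le x)-\Phi(x)|\ge\rho_n\quad\text{for infinitely many }n.$$

*Proof.* Take $a_\theta=1/(1+\theta f)$ with $f=\pm1$. For $k\ge1$, let $f(x)=\operatorname{sign}\sin(m_kx)$ on $2^{-k-1}<|x|\le2^{-k}$, with $\operatorname{sign}0=1$. Let $f=1$ elsewhere. The increasing sequence $m_k$ is chosen inductively below. Under $P_0$, $X$ is a Brownian motion. Put

$$\eta_k:=P_0\Big(\sup_{t\le1}|X_t|\le2^{-k-1}\Big)>0.$$

Let $p^k_\theta$ be the kernel obtained by setting $f=0$ on $[-2^{-k},2^{-k}]$, and let $\phi_h$ be the $N(0,h)$ density. The strong Markov property at the exit from this interval and Lemma 1.1(a) give

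$$|p^k_\theta(h,x,y)-\phi_h(y-x)|\le C_ke^{-c_kn},\qquad|x|,|y|\le2^{-k-1},$$

with constants independent of $f$ and $\theta$. Let $H_k$ be the set of such pairs with $|x-y|\le n^{-1/4}$. On $H_k$ we have $\phi_h\ge e^{-\sqrt n}$. So for a large $n=n_k>n_{k-1}$ we have $|\log(p_\theta^k/\phi_h)|\le n^{-10}$ on $H_k$. We also require $\rho_n\le\eta_k/8$, and that all observed pairs lie in $H_k$ with probability at least $\eta_k/2$.

As $m_k\to\infty$, the function $f$ tends weakly to $0$ on $[-2^{-k},2^{-k}]$, whatever the later $m_j\ge m_k$ are. In one dimension, weak-* convergence of $1/a$ implies strong resolvent convergence [12, Chapter 1]. By Lemma 1.4(a) and the Lipschitz dependence on $\theta$, we can choose $m_k$ so that

$$|l_\theta(x,y)-\log\phi_h(y-x)|\le2n^{-10}\quad\text{on }H_k,\text{ for all }\theta\in\bar\Theta.$$

By (1.2), $|l'''_\theta|\le Cn^{3/2}$ on $H_k$. A second difference in $\theta$ with step $n^{-4}$ now gives $|l_\theta''|\le Cn^{-2}$ there. Thus, with probability at least $\eta_k/2$, we have $J_n\le C/n$ and $|T_n|\le Cn^{-1/2}$, where $C$ does not depend on $f$. The Kolmogorov distance is therefore at least $\eta_k/4-Cn^{-1/2}$. This exceeds $\rho_n$ if $n_k$ was chosen large enough. □

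Nor can the exact likelihood be replaced by the Gaussian quasi-likelihood. For $dX_t=\sqrt{\theta a(X_t)}\,dW_t$, which satisfies (A1) and (A2)(a) when $\bar\Theta\subset(0,\infty)$ and $a$ is bounded above and below, the quasi-likelihood estimator used in [6] is

$$\check\theta_n=\sum_{j=1}^n\frac{(X_{t_j}-X_{t_{j-1}})^2}{a(X_{t_{j-1}})}.$$

**Proposition 5.2.** *Let $0<H<1/2$ and $a=e^g$, where $g(x)=\sum_{k\ge1}2^{-Hk}\cos(2^{k+1}\pi x)$. Then for some $c>0$,*

$$\liminf_nP_\theta(\check\theta_n-\theta\ge cn^{-H})>0.$$

*Proof.* Put $D_t=g(X_t)-g(X_{t_{j-1}})$ for $t_{j-1}\le t<t_j$. By Itô's formula,

$$\check\theta_n-\theta=\theta\int_0^1(e^{D_t}-1)dt+O_P(\varepsilon).$$

Since $D$ is bounded, $e^D-1\ge D+cD^2$.

Let $Y_j=\int_{t_{j-1}}^{t_j}D_tdt$, so that $|Y_j|\le Ch$. The bound $\|\partial_tP_t\|\le C/t$ gives $|E[Y_k\mid\mathcal F_{t_j}]|\le Ch/(k-j)$ for $k>j$. Hence $E(\sum Y_j)^2\le Ch\log n$.

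Finally, let $Q=\int_0^1D_t^2dt$. As $g$ is $H$-Hölder, $\|Q\|_2\le Ch^H$. By Lemma 1.1(c) and Parseval's identity,

$$EQ\ge ch^{-1/2}\int_{|y|\le\sqrt h}\int_0^1(g(x+y)-g(x))^2dx\,dy\ge ch^H.$$

The Paley-Zygmund inequality gives $P(Q\ge ch^H)\ge c$. The other terms are $o_P(h^H)$. □

## Remarks

(1) The parameter is real throughout. For a vector parameter the information at a single state is often singular, and Proposition 2.1 would need a replacement that averages along the path.

(2) Apart from the regression example and similar cases that can be written in the form (D), we do not treat Itô equations in dimension $d\ge2$ with a non-Lipschitz diffusion matrix.

(3) Condition (A1) excludes parameters that move a discontinuity of the coefficients, such as an unknown threshold.

(4) The exact likelihood is seldom explicit. It would be useful to know how accurately it must be computed for Theorems 3.5 and 4.1 to remain valid.
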